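# A Short Proof of a Tight Lipschitz Bound for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Juvină et al. (2024) on the Lipschitz constant of graph neural networks (GNNs) with non-negative weights. The original proof reduces the network to a linear one through a general result on nonlinear operators, block-diagonalizes a large matrix, and compares the blocks by a polynomial expansion. We replace these steps with one application of the triangle inequality per layer, by recording the norm of a perturbation separately in each feature channel. A rank-one input then shows that the bound is optimal. The proof is self-contained and covers the full statement. It also gives an upper bound for directed graphs, and a scaling argument extends optimality to ReLU networks with arbitrary biases.

## 1 Introduction

A Lipschitz constant of a GNN limits how far its output can move when the node features are perturbed. The product of the norms of the layers is such a constant, but it can be far from the best one. Finer estimates designed for general networks involve matrices whose dimensions grow with the graph.

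Juvină et al. (2024, Theorem 3.1) overcame both difficulties for undirected graphs and non-negative weights. Their constant is obtained by replacing the graph matrix with its largest eigenvalue in every layer, multiplying the resulting small matrices, and taking one spectral norm. It is optimal for ReLU networks without bias.

In this work, we show that these small matrices have a direct meaning: entry $(j,k)$ bounds the gain from channel $k$ of one layer to channel $j$ of the next. A componentwise 1-Lipschitz activation neither mixes channels nor amplifies a perturbation within a channel. The gains therefore compose by matrix multiplication, which gives the bound. The theorem is due to Juvină et al., and vectors of norms are a classical tool. Our contribution is the proof that results from applying this tool to the channels.

Section 2 reviews earlier work. Section 3 states the theorem and explains the method, and Section 4 compares the two proofs. Sections 5 and 6 give our conclusions and the limits of the argument. The complete proof is in Appendices A.1 and A.2.

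## 2 Related Work

### 2.1 Lipschitz constants of non-negative networks

The layerwise product bound goes back to Szegedy et al. (2014). Combettes & Pesquet (2020) obtained finer bounds for averaged activation operators. In particular, they showed that a network with non-negative weights and componentwise nonexpansive activations admits the norm of the product of its weight matrices as a Lipschitz constant. Juvină et al. (2024) start from this result and evaluate that norm for GNNs. Theirs is the only earlier proof of the theorem that we know of.

### 2.2 Vector-valued norms

Norms with values in the non-negative orthant were introduced by Kantorovich; see Deutsch (1971) and the references there. El Ghaoui et al. (2021) use a vector of block norms, together with a matrix of induced block norms, to prove that implicit networks are well posed. This is the closest precedent for our upper bound. They also use the entrywise inequality $|R(z)-R(z')|\le|z-z'|$ for componentwise activations. Gu et al. (2020) combine that inequality with Perron–Frobenius theory for implicit GNNs.

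### 2.3 Channelwise analysis of GNNs

Gama et al. (2020) apply the triangle inequality feature by feature to study perturbations of the graph. Gama & Sojoudi (2022) argue similarly to bound the output of a GNN, measured by the sum of its channel norms. In their study of oversmoothing, Oono & Suzuki (2020) use the fact that ReLU layers preserve the signals built from non-negative leading eigenvectors of the graph. Our optimality argument rests on the same invariance.

## 3 Proposed Approach

### 3.1 Background and preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise. We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm S}$ for the Euclidean, Frobenius and spectral norms.

Consider a graph with $K$ nodes and aggregation matrix $M\in\mathbb R^{K\times K}$. We store the node embeddings at layer $i$ as the columns of $Y^{(i)}\in\mathbb R^{N_i\times K}$. A row of $Y^{(i)}$, called a *channel*, lists the values of one feature over all nodes. An $m$-layer network $T$ maps $X=Y^{(0)}$ to $T(X)=Y^{(m)}$, where, for $i\in\{1,\dots,m\}$,

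$$
Z^{(i)}=w_0^{(i)}Y^{(i-1)}+w_1^{(i)}Y^{(i-1)}M^\top+B^{(i)},\qquad Y^{(i)}=R_i(Z^{(i)}).\tag{1}
$$

Here $w_0^{(i)},w_1^{(i)}\in\mathbb R^{N_i\times N_{i-1}}$ are the weights and $B^{(i)}\in\mathbb R^{N_i\times K}$ holds the biases. The activation $R_i\colon\mathbb R^{N_i}\to\mathbb R^{N_i}$ is 1-Lipschitz and is applied to each column, so it is also 1-Lipschitz for $\|\cdot\|_{\mathrm F}$. For $i<m$, it acts componentwise. The last activation may be multivariate, as softmax is.

This is the model of Juvină et al. (2024). Stacking the columns turns the linear part of (1) into their matrix

$$
\boldsymbol W^{(i)}=\mathrm{Id}_K\otimes w_0^{(i)}+M\otimes w_1^{(i)},
$$

and turns the Frobenius norm into their Euclidean norm.

### 3.2 Robustness quantification

A number $\theta$ is a Lipschitz constant of $T$ if $\|T(X)-T(X')\|_{\mathrm F}\le\theta\|X-X'\|_{\mathrm F}$ for all $X,X'\in\mathbb R^{N_0\times K}$.

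**Theorem 3.1** (Juvină et al., 2024). *In Model (1), let $M\ge0$ be symmetric, with largest eigenvalue $\lambda_K$, and let $w_0^{(i)}\ge0$ and $w_1^{(i)}\ge0$ for all $i$. Then*

$$
\vartheta=\big\|(w_0^{(m)}+\lambda_Kw_1^{(m)})\cdots(w_0^{(1)}+\lambda_Kw_1^{(1)})\big\|_{\mathrm S}\tag{2}
$$

*is a Lipschitz constant of $T$. If all biases vanish and all activations are ReLU, it is the smallest one.*

To prove this, we associate with a matrix $Y$ having rows $y_1^\top,\dots,y_N^\top$ its vector of channel norms

$$
\nu(Y)=(\|y_1\|,\dots,\|y_N\|)^\top,\qquad\text{so that}\qquad\|\nu(Y)\|=\|Y\|_{\mathrm F}.\tag{3}
$$

If a perturbation enters a hidden layer $i$ with channel norms $a$, it leaves with channel norms at most $(w_0^{(i)}+\lambda_Kw_1^{(i)})a$. We carry this vector through the network and take its Euclidean norm only at the output. This is why (2) is the norm of a product rather than a product of norms. Appendix A.2 gives the proof.

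### 3.3 GraphSAGE and GCN

Let $M=D^{-1/2}AD^{-1/2}$, where $A\ge0$ is symmetric and $D$ is the diagonal matrix of its row sums, assumed positive. Then $M$ is similar to the row-stochastic matrix $D^{-1}A$, so $\lambda_K=1$. For the symmetric GraphSAGE model of Juvină et al. (2024), this gives

$$
\vartheta=\|(w_0^{(m)}+w_1^{(m)})\cdots(w_0^{(1)}+w_1^{(1)})\|_{\mathrm S}.
$$

The theorem allows $M$ to have a nonzero diagonal. It therefore covers the graph convolutional network (GCN) of Kipf & Welling (2017), in which $A$ includes self-loops and $w_0^{(i)}=0$. In that case, $\vartheta=\|w_1^{(m)}\cdots w_1^{(1)}\|_{\mathrm S}$.

## 4 Comparison with the Original Proof

Table 1 lists the steps in Appendix A of Juvină et al. (2024). The first four are replaced by the layerwise inequality (5) below and its iteration.

Table 1: Steps of the original proof and their counterparts.

| Original proof | Present proof |
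|---|---|
| Bound the nonlinear network by a supremum over diagonal matrices (Combettes & Pesquet, 2020) | Not needed |
| Evaluate that supremum for non-negative weights (Combettes & Pesquet, 2020, Proposition 5.10) | Not needed |
| Block-diagonalize $\boldsymbol W^{(m)}\cdots\boldsymbol W^{(1)}$ by Kronecker identities (their Lemma A.1) | Not needed |
| Compare the $K$ blocks by expanding a matrix polynomial (their Lemma A.2) | Not needed |
| Apply the Perron–Frobenius theorem to $M$ | Required case proved in Appendix A.1 |
| Apply it again to $\boldsymbol W^{(m)}\cdots\boldsymbol W^{(1)}$ for optimality | Evaluate $T$ at a rank-one input |

The first two steps could already be shortened by iterating the entrywise inequality recalled in Section 2.2. That induction ends with the norm of a $KN_m\times KN_0$ matrix, which must still be evaluated. Our induction is about as short and ends at (2) itself.

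The new argument also avoids a small gap in the original proof of optimality, which uses an eigenvector of $\boldsymbol W^{(m)}\cdots\boldsymbol W^{(1)}$ whose eigenvalue is the spectral norm. This product is rectangular in general, and when it is square it can be nonzero and nilpotent, so such an eigenvector need not exist. A non-negative right singular vector repairs that step, and the statement is unaffected.

## 5 Conclusion

Both halves of Theorem 3.1 come from the matrices $w_0^{(i)}+\lambda_Kw_1^{(i)}$. They bound the propagation of channel norms for every pair of inputs. For ReLU networks without bias, they describe it exactly when each input channel is a non-negative multiple of one non-negative leading eigenvector of $M$. Both facts can be checked on a single layer.

## 6 Limitations and Future Work

(i) Directed graphs and signed weights: The upper bound extends to these cases, but it need not be optimal (Appendix A.3). It would be useful to characterize when it is.

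(ii) Hidden activations: As in the original theorem, these act componentwise. Operators that mix channels, such as sorting, are covered only at the last layer.

(iii) Global constant: Optimality refers to all inputs. A smaller constant may hold near a given dataset.

## A Proofs

### A.1 Preliminary result

We need the following standard case of the Perron–Frobenius theorem, and include its proof.

**Lemma A.1.** *If $M\ge0$ is symmetric, then $\lambda_K=\|M\|_{\mathrm S}$, and $Me=\lambda_Ke$ for some unit vector $e\ge0$.*

*Proof.* Being symmetric, $M$ has a unit eigenvector $z$ with eigenvalue $\pm\|M\|_{\mathrm S}$. The unit vector $e=|z|$ satisfies

$$
0\le\|M\|_{\mathrm S}\,e=|Mz|\le Me.
$$

If the last inequality were strict in some entry, we would have $\|Me\|>\|M\|_{\mathrm S}$, which is impossible. Hence $Me=\|M\|_{\mathrm S}\,e$. No eigenvalue exceeds $\|M\|_{\mathrm S}$, so $\lambda_K=\|M\|_{\mathrm S}$. $\square$

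### A.2 Proof of Theorem 3.1

Set

$$
P_i=w_0^{(i)}+\lambda_Kw_1^{(i)}\ge0,\qquad P=P_m\cdots P_1,\qquad\text{so that}\qquad\vartheta=\|P\|_{\mathrm S}.\tag{4}
$$

*Upper bound.* Run the network on two inputs $X$ and $X'$, and let $\Delta Y^{(i)}$ and $\Delta Z^{(i)}$ denote the differences between the two runs. Fix a layer $i$, and let $\delta_k^\top$ be row $k$ of $\Delta Y^{(i-1)}$. The biases cancel in (1), so row $j$ of $\Delta Z^{(i)}$ is the transpose of

$$
\sum_k\Big([w_0^{(i)}]_{jk}\,\delta_k+[w_1^{(i)}]_{jk}\,M\delta_k\Big).
$$

The weights are non-negative and $\|M\delta_k\|\le\lambda_K\|\delta_k\|$ by Lemma A.1. By the triangle inequality, this row has norm at most $\sum_k[P_i]_{jk}\|\delta_k\|$. In the notation (3),

$$
\nu(\Delta Z^{(i)})\le P_i\,\nu(\Delta Y^{(i-1)}).\tag{5}
$$

For $i<m$, the activation is componentwise and 1-Lipschitz, so $\nu(\Delta Y^{(i)})\le\nu(\Delta Z^{(i)})$. Since non-negative matrices preserve entrywise inequalities, iterating gives

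$$
0\le\nu(\Delta Z^{(m)})\le P\,\nu(X-X').
$$

As $R_m$ is 1-Lipschitz, (3) now yields

$$
\|T(X)-T(X')\|_{\mathrm F}\le\|\Delta Z^{(m)}\|_{\mathrm F}\le\|P\,\nu(X-X')\|\le\vartheta\,\|X-X'\|_{\mathrm F}.
$$

*Optimality.* Suppose that the biases vanish and the activations are ReLU, and take $e$ from Lemma A.1. For every non-negative $a\in\mathbb R^{N_{i-1}}$, layer $i$ maps $ae^\top$ to

$$
\mathrm{ReLU}\big(w_0^{(i)}ae^\top+w_1^{(i)}a(Me)^\top\big)=\mathrm{ReLU}\big((P_ia)e^\top\big)=(P_ia)e^\top,
$$

because $P_ia\ge0$ and $e\ge0$. Thus $T(ae^\top)=(Pa)e^\top$ for every non-negative $a\in\mathbb R^{N_0}$, and in particular $T(0)=0$.

Choose a unit vector $s$ with $\|Ps\|=\vartheta$, and let $X=|s|e^\top$. Then $\|X\|_{\mathrm F}=1$ and, since $P|s|\ge|Ps|$,

$$
\|T(X)-T(0)\|_{\mathrm F}=\big\|P|s|\big\|\ge\|Ps\|=\vartheta.
$$

Hence no Lipschitz constant of $T$ is smaller than $\vartheta$. $\square$

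### A.3 Remarks on the scope of the proof

These extensions are not needed for Theorem 3.1.

(i) *For ReLU networks, $\vartheta$ is optimal for every choice of biases.* We use the usual scaling argument. Write $T_B$ for the network with biases $B=(B^{(i)})_{1\le i\le m}$. Since ReLU is positively homogeneous, $T_{B/t}(X)=T_B(tX)/t$ for $t>0$. Any Lipschitz constant $\theta$ of $T_B$ is therefore one of $T_{B/t}$. As $t\to\infty$, these maps converge pointwise to $T_0$, so $\theta$ is also a Lipschitz constant of $T_0$. Theorem 3.1 then gives $\theta\ge\vartheta$.

(ii) *The upper bound extends to any real $M$ and to signed weights.* The triangle inequality gives (5) with $P_i=|w_0^{(i)}|+\|M\|_{\mathrm S}|w_1^{(i)}|$, and the iteration is unchanged. Hence

$$
\big\|\big(|w_0^{(m)}|+\|M\|_{\mathrm S}|w_1^{(m)}|\big)\cdots\big(|w_0^{(1)}|+\|M\|_{\mathrm S}|w_1^{(1)}|\big)\big\|_{\mathrm S}\tag{6}
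$$

is a Lipschitz constant of every network of the form (1).

(iii) *Symmetry cannot simply be dropped from Theorem 3.1.* Take $M=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, one channel per layer, $w_0^{(i)}=0$, $w_1^{(i)}=1$, no bias, and ReLU activations. For $m=1$, the optimal constant is $1$, whereas (2) equals $0$ because both eigenvalues of $M$ vanish. For $m=2$, the network is identically zero, whereas (6) equals $1$. On a directed graph, (2) may thus fail to be a bound, and (6) may fail to be optimal.
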